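# Grouping Students for Several Subjects at Once: A Dichotomy for Percentile Peer Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose N students are split into k groups of size n, and the same groups study several subjects. In each subject, a student rises to the p-percentile of the stronger members of the group, where 0 < p < 100. We ask when one partition can be optimal for all the subjects, and how hard it is to maximize their total gain.

For two subjects we answer both questions for every p and every n ≥ 2. If an explicit sequence of weights depending on p and n is non-increasing, a common optimal partition always exists and can be found in O(N log N) time. Otherwise it may not exist, and maximizing the total gain is strongly NP-hard with p and n fixed. The same condition separates polynomial time from NP-hardness for every fixed number d ≥ 2 of subjects. It holds for all group sizes exactly when 100/(100−p) is an integer. We also determine all p and n for which three subjects always have a common optimum, and give an approximation scheme for fixed n and d.

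## 1. INTRODUCTION

Agrawal, Nandanwar and Murty [1] introduced the percentile model of peer learning. They found an optimal partition for one subject when m = 100/(100−p) is an integer, and observed that many partitions tie for the optimum.

Study groups often stay together across subjects, and the best students in one subject need not be the best in another. Can the freedom among optimal partitions be spent on a second subject, or a third? The answer depends sharply on p and n. At p = 50 or p = 75, a second subject never costs anything. At p = 60 this is still true for groups of up to seven, but the two-subject problem is NP-hard for each larger group size.

### 1.1 Contributions

We call (p,n) *monotone* if the weights in Eq. 2 below are non-increasing.

- Two subjects always have a common optimal partition if and only if (p,n) is monotone. An O(N log N) algorithm finds one. For all other (p,n), the same algorithm gives each subject at least half of its optimal gain (Theorem 1).
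- For fixed p, n and d ≥ 2, maximizing the total gain over d subjects is polynomial if (p,n) is monotone, and strongly NP-hard otherwise (Theorem 2).
- For fixed p, n, d and ε > 0, a (1−ε)-approximation takes O(N log N) time (Theorem 3).
- We characterize the pairs (p,n) for which three subjects always have a common optimum. For integer m, the condition is that 2m divides n (Theorem 4).

### 1.2 Limitations

- Groups have equal sizes, and all subjects use the same percentile. We take the learning model as given and report no experiments.
- The exact algorithm for d ≥ 3 has an exponent that grows quickly with d, and the approximation scheme has large constants.
- We do not characterize when four or more subjects always have a common optimum.

## 2. RELATED WORK

The closest work is [1], which treats one subject and integer m. Other one-subject models of learning in groups appear in [2, 3]. Esfandiari et al. [4] add a second objective, the affinity between students, and prove hardness results for it. Onn [5] studies the complexity of partitioning vectors when a part is evaluated through the sum of its members. Here a part is evaluated through order statistics. We know of no earlier treatment of percentile learning in several subjects.

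Several of our tools are established. The two-subject algorithm applies Kőnig's edge-colouring theorem [6, 7]. Balancing two rankings in this way is familiar from fair division; see [8] for two parts. Enumerating counts and then solving an assignment problem follows the approach of [9] to geometric maximum tours. Lemma 1(a) is a form of digital convexity [10]. Rounding followed by integer programming in fixed dimension [11] is standard in scheduling [12].

The existence question is related to bisecting every edge of a uniform hypergraph, studied by Alon et al. [13]. The sharp asymptotics for the least number of edges that prevents this were recently found in [14]. The first parity obstruction in Section 6 is classical in that setting. Our problem differs in having k parts of equal size and several bands of students in each subject.

## 3. PROBLEM STATEMENT

Let 0 < p < 100, n ≥ 2, N = kn and m = 100/(100−p). Student i has a score $\theta_i^s$ in subject s, for 1 ≤ s ≤ d. A *partition* always consists of k groups of size n. We allow ties, but all our negative results also hold for distinct scores.

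### 3.1 Learning in Several Subjects

Let a group's scores in one subject be $a_1\ge\dots\ge a_n$. Under the rule of [1], the member of rank j rises to the score of rank
$$j-\lceil (j-1)p/100\rceil=1+\lfloor (j-1)/m\rfloor .$$
The number of members whose reference rank is at most r is therefore
$$F(r)=\min(n,\lceil mr\rceil). \tag{1}$$
The new scores add up to $\sum_r\gamma_ra_r$, with weights
$$\gamma_r=F(r)-F(r-1),\qquad 1\le r\le n. \tag{2}$$
The pair (p,n) is **monotone** if $\gamma_1\ge\dots\ge\gamma_n$.

The group's gain is $\sum_r(\gamma_r-1)a_r$. Write $L_s(\mathcal G)$ for the gain in subject s, summed over the groups of a partition $\mathcal G$. A **common optimum** is a partition that maximizes every $L_s$.

**Problem 1 (Multi-Subject Partitioning).** Find a partition that maximizes $\sum_{s=1}^d L_s(\mathcal G)$.

## 4. SOLUTION FOR TWO SUBJECTS

**Theorem 1.** *Let d = 2.*

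*(a) In O(N log N) time one can find a partition that gives each subject at least half of its optimal gain. If (p,n) is monotone, this partition is a common optimum.*

*(b) If (p,n) is not monotone, some class of 2n students has no common optimum.*

We begin with the shape of F. From Eq. 1,
$$F(0)=0,\quad F(n-1)=F(n)=n,\quad F(r)\le rF(1),\quad F(r)\ge r+1\ \ (0<r<n). \tag{3}$$

Let H be the least concave function on [0,n] with H(r) ≥ F(r) at the integers, and put δ = H − F. Its breakpoints $0=v_0<\dots<v_J=n$ are integers at which δ vanishes. Call $[v_{j-1},v_j]$ the j-th **tier**. Let $w_j$ be its width, $g_j$ the slope of H on it, and $b_j$ the denominator of $g_j$ in lowest terms.

**Lemma 1.**

*(a) For integers $0\le r\le w_j$, the value $\delta(v_{j-1}+r)$ is the fractional part $\{g_jr\}$. In particular, $b_j$ divides $w_j$.*

*(b) We have J ≥ 2 and $b_1=b_J=1$. The pair (p,n) is monotone if and only if every $b_j$ is 1. In that case the tiers are the runs of equal weights, and J ≤ 4.*

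*(c) If m is an integer, (p,n) is monotone for every n. Otherwise it is monotone for only finitely many n.*

*Proof.* (a) For some ε > 0, the concave function min(n,mr) + 1 − ε is at least F(r) for r = 0,…,n. Hence F ≤ H < F + 1 at these points, so F = ⌊H⌋. The claim follows because $H(v_{j-1})$ is an integer.

(b) By Eq. 3, the first slope is F(1) and the last is 0. If γ is non-increasing, H interpolates F and its slopes are the integer weights. Conversely, if all slopes are integers, then δ = 0 by (a), so γ is non-increasing. Every nonzero weight except possibly the last is ⌊m⌋ or ⌈m⌉. So γ takes at most four values.

(c) For integer m, the sequence γ consists of copies of m, possibly one smaller positive weight, and zeros. For other m, the differences ⌈mr⌉ − ⌈m(r−1)⌉ lie in {⌊m⌋, ⌈m⌉} and have limiting average m. Both values occur infinitely often, so there is an ascent. It appears in γ for every large n. ∎

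**Example 1.** Let p = 60, so m = 5/2. For n = 7 the weights are (3,2,2,0,0,0,0). For n = 8 they are (3,2,3,0,0,0,0,0), and the tiers have widths 1, 2, 5 and slopes 3, 5/2, 0.

Fix a subject. Let λ(t) and $\lambda_G(t)$ count the scores above t in the class and in a group G. After learning, $F(\lambda_G(t))$ members of G are above t. Hence
$$L(\mathcal G)=\int_{-\infty}^{\infty}\sum_{G}\big(F(\lambda_G(t))-\lambda_G(t)\big)\,dt. \tag{4}$$
The quantity $U=\int\big(kH(\lambda(t)/k)-\lambda(t)\big)dt$ does not depend on the partition. Define the **loss**
$$\Lambda(\mathcal G)=U-L(\mathcal G)=\int\Big(kH(\lambda(t)/k)-\sum_GF(\lambda_G(t))\Big)dt. \tag{5}$$

Rank the class, breaking ties arbitrarily. **Band** j consists of the students of ranks $kv_{j-1}+1,\dots,kv_j$. A partition is **balanced** in the subject if each group has $w_j$ members of band j, for every j.

**Lemma 2.** *The loss is nonnegative. For an unbalanced partition it is at least the smallest score gap between consecutive bands. For a balanced partition,*
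$$\Lambda(\mathcal G)=\sum_G\int\delta(\lambda_G(t))\,dt\qquad\text{and}\qquad L(\mathcal G)\ge U/2.$$
*Consequently, if (p,n) is monotone, every balanced partition is optimal. If the scores are also distinct, no other partition is.*

*Proof.* The integrand in Eq. 5 is nonnegative, since H is concave and F ≤ H.

In an unbalanced partition, the top $kv_j$ students are unevenly divided for some 0 < j < J. For t in the gap below band j, the integrand is the integer $kF(v_j)-\sum_GF(\lambda_G(t))$. It is positive, because H has a supporting line that touches it only at $v_j$.

In a balanced partition, for each t all the $\lambda_G(t)$ lie in one tier. Thus $kH(\lambda(t)/k)=\sum_GH(\lambda_G(t))$, which gives the formula. Lemma 1(a) and Eq. 3 give δ(r) ≤ F(r) − r. So Λ ≤ L by Eq. 4, and L ≥ U/2. The last assertions follow because δ = 0 in the monotone case. ∎

### 4.1 Two_Subject_Partitions

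**Algorithm 1.**

1. For each subject, sort the class and cut the ranking into n consecutive runs of k students.
2. Form a bipartite multigraph whose two sides are the runs of the two subjects. Each student is an edge joining the two runs that contain that student.
3. Split the edges into k perfect matchings, and return these as the groups.

**Example 2.** Let n = 4 and k = 2, with runs AB | CD | EF | GH in one subject and AC | BE | DG | FH in the other. The graph is an 8-cycle. Its two perfect matchings give the groups {A,D,E,H} and {B,C,F,G}.

### 4.2 Instances for Non-Monotone Pairs

Our negative results for two subjects share one construction. Suppose (p,n) is not monotone. Fix a tier T whose slope g has denominator b ≥ 2, and write its width as w = cb. By Lemma 1, T is neither the first nor the last tier.

In each subject, every student is assigned to a band, and students in band T also hold a **position** in {1,…,Z}. The score in band j is (J−j)(M+Z), plus the position if there is one. Here M is a positive integer, and consecutive bands are at least M apart. We use three sorts of students.

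- A **core student** (x,y) holds position x in subject 1 and position y in subject 2.
- A **1-stub** holds a position in subject 1. In subject 2 it lies in the first or the last band, and its *kind* is *top* or *bottom* accordingly. A **2-stub** is defined symmetrically.
- A **filler** lies in the same band j ≠ T in both subjects.

Every instance will have kw position holders in each subject. For each kind it will have equally many 1-stubs and 2-stubs, at most k of each. Fillers then bring every other band j to size $kw_j$. Three facts hold.

**(F1)** In a partition balanced in both subjects, each group has equally many 1-stubs and 2-stubs of each kind. This follows by counting the group's members of the first and last bands in each subject.

**(F2)** Suppose the non-fillers are split into k sets, each with w position holders per subject. Suppose each set has either no stubs, or one 1-stub and one 2-stub of the same kind. Then the fillers complete these sets to a partition balanced in both subjects.

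**(F3)** For a partition balanced in both subjects, Lemmas 1 and 2 show that the total loss is the sum over groups of
$$\operatorname{cost}(G)=\sum_{s=1}^2\sum_{t\in\mathbb Z}\{g\,h_s(G,t)\},$$
where $h_s(G,t)$ counts the members with a position above t in subject s. Each nonzero term is at least 1/b. The cost is zero exactly when, in each subject, every position is held by a multiple of b members of G.

**Removing ties.** Given integer scores in d subjects, multiply them by dN² and add distinct offsets from {0,…,N−1} in each subject. The offsets change the difference between the gains of two partitions by at most N(N−1) per subject. Any nonzero difference was at least dN² after scaling. So a partition that is optimal after the change, in total or for one subject, was optimal before it.

### 4.3 Proof of Theorem 1

(a) The multigraph is bipartite and k-regular. It therefore splits into k perfect matchings [6], which can be found in O(N log N) time [7]. Every group takes one student from each run, so the partition is balanced in both subjects. Apply Lemma 2.

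(b) Take k = 2, M = 1 and no stubs. For each i modulo 2c, take b−1 core students (i,i) and one core student (i,i+1).

Every position has exactly b holders in each subject. So each subject alone has a partition of loss zero, obtained by giving c positions to each group. A common optimum would thus have loss zero in both subjects, and would be balanced in both. By (F3), it would keep the holders of each position together. This links all 2w core students into one group, contradicting balance. ∎

## 5. COMPLEXITY

**Theorem 2.** *Fix p, n and d ≥ 2. If (p,n) is monotone, Problem 1 can be solved in time $N^{O(4^d)}$, with constants independent of p and n. Otherwise it is strongly NP-hard.*

Together with Lemma 1(c), this shows that the integrality assumption of [1] is exactly the boundary of tractability for several subjects.

**Corollary 1.** *Fix p and d ≥ 2, and let n be part of the input. Problem 1 is polynomial if 100/(100−p) is an integer, and strongly NP-hard otherwise.*

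### 5.1 A Colouring Problem

An instance of **Exact Colouring** is a simple bipartite graph (X ∪ Y, E) with a list C(u) ⊆ {1,2,3} of size deg(u) at every vertex. Each colour occurs in equally many lists in X and in Y. The task is to colour the edges so that every vertex sees each colour of its list exactly once.

**Lemma 3.** *For every fixed c ≥ 1, Exact Colouring is NP-hard on graphs of girth greater than 2c.*

*Proof.* Even, Itai and Shamir [15] proved the following restricted timetable problem NP-complete. We are given a simple bipartite graph with lists C(x) ⊆ {1,2,3} of size deg(x) for x ∈ X. We must find a proper edge colouring with colours 1, 2, 3 in which the edges at each x use C(x). We may assume that all degrees are at most 3.

Take three copies of such an instance, with the lists shifted by 0, 1 and 2 modulo 3. For each y ∈ Y, add 3 − deg(y) new vertices to the X side, each joined to the three copies of y. Give the new vertices and all copies of Y the full list.

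A solution of the original instance, shifted in each copy, extends to the new edges: each new vertex uses the three shifts of one colour missing at y. Conversely, a solution of the new instance restricts to the first copy. On each side, every colour accounts for one third of the list entries. So we have an equivalent instance of Exact Colouring.

To raise the girth, fix a cubic bipartite graph K of girth greater than 2c. The bipartite double cover of a cubic graph of large girth [16] will do. Replace every edge xy by a copy of K with one edge x′y′ deleted, together with the edges xy′ and x′y. Give the vertices of the copy full lists.

The two sides of K have equal size, and each colour must cover all their vertices once. So xy′ and x′y receive the same colour. Any colour is possible, because K is 3-edge-colourable [6]. The new instance is therefore equivalent, and the list counts on the two sides still agree. Every cycle lies inside a copy or crosses one from y′ to x′, so its length exceeds 2c. ∎

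### 5.2 Proof of Theorem 2

**Monotone pairs.** A *role* is a vector τ ∈ {1,…,J}^d, and student i has value $\sum_s g_{\tau_s}\theta_i^s$ in that role. A *cast* is a multiset of n roles in which, for all s and j, exactly $w_j$ roles have $\tau_s=j$.

Since γ is non-increasing, the rearrangement inequality applies in each subject. It shows that a group's total score after learning is the largest value obtainable by assigning its members to a cast. It therefore suffices to find the best assignment of the class to a multiset sum of k casts.

There are at most $(N+1)^{4^d}$ multisets of at most N roles. Dynamic programming, adding one cast at a time, lists those that are sums of k casts, with a decomposition of each. For each of them we solve an N × N assignment problem, and we keep the best.

**Non-monotone pairs.** Subjects with constant scores contribute no gain, so it suffices to treat d = 2. We reduce from Lemma 3, using Section 4.2 and removing ties at the end. Maximizing total gain is the same as minimizing total loss. There are two cases.

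**Case c ≥ 2.** Put k = |E| and M = 1. Each x ∈ X is a position in subject 1, and each y ∈ Y is a position in subject 2. For each edge xy, take b−1 core students (x,y), called *edge students*.

A *1-tail* of length ℓ at $x=x_0$ uses new positions $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$. For each 1 ≤ a ≤ ℓ it has one core student $(x_{a-1},y_a)$ and b−1 core students $(x_a,y_a)$. It ends with a 1-stub at $x_\ell$.

Each new position has exactly b holders, and exactly one member of the tail holds x. The tail has ℓb+1 position holders in subject 1 and ℓb in subject 2. Define 2-tails symmetrically. For each colour in the list of a vertex, attach one tail to that vertex, as follows.

| Colour | Kind of stub | Length of 1-tail at x | Length of 2-tail at y |
|---|---|---|---|
| 1 | top | 0 | c−1 |
| 2 | bottom | 0 | c−1 |
| 3 | bottom | 1 | c−2 |

There are k tails on each side, and each colour is equally frequent on the two sides. So each subject has k(b−1) + k((c−1)b+1) = kw position holders, and the stub counts are as required. We claim that total loss zero is attainable exactly when a colouring exists.

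Given a colouring, put the students of each edge together with the two tails of its colour at its ends. By (F2) and (F3), the loss is zero.

Conversely, suppose the loss is zero. The partition is then balanced in both subjects, and (F3) keeps every tail inside one group. By (F1), each group has equally many 1-tails and 2-tails.

Suppose a group has no tail. Then its cb position holders are all edge students. Each vertex they touch is held by at least b of them, so they touch at most 2c vertices. An edge supplies only b−1 students, so each of these vertices meets at least two edges represented in the group. This gives a cycle of length at most 2c, a contradiction.

Hence every group has exactly one 1-tail and one 2-tail, say at x and y. By (F3), it needs at least b−1 edge students holding x, and at least b−1 holding y. There are only k(b−1) edge students in all. So each group has exactly b−1, and they are the students of the edge xy.

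The two tails have the same kind by (F1), and their lengths add up to c−1 by balance. By the table they have the same colour, which we give to xy. Every tail is used once, so this is a solution of Exact Colouring.

**Case c = 1.** Here there is no room for longer tails, so we encode the third colour by a positive cost.

Number the vertices by positive integers. For 1 ≤ a ≤ b, let $u^a$ denote the position Qu + a, with Q chosen below. For each edge xy and each a, take a *cell* of b−1 core students $(x^a,y^a)$. Place one top stub at every $u^a$ with 1 ∈ C(u), and one bottom stub at every $u^a$ with 2 ∈ C(u). These are 1-stubs for u ∈ X and 2-stubs for u ∈ Y.

Let $P=\sum_{x\in X}|C(x)\cap\{1,2\}|$ and k = (b−1)|E| + P. Each subject has kb position holders. Since P ≤ |E|, there are bP ≤ k stubs on each side.

Let μ be the least total cost of splitting the b(b−1) students of one edge into b−1 sets of size b. This constant does not depend on the edge or on Q. It is positive, because a cell has fewer than b students. Put
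$$\Lambda^*=\mu(|E|-P),\qquad M=\lfloor\Lambda^*\rfloor+1,\qquad Q=b(M+1).$$
We claim that total loss at most Λ* is attainable exactly when a colouring exists.

Given a colouring, split each of the |E| − P edges of colour 3 at cost μ. For an edge of colour 1 or 2, make b sets of cost zero, each consisting of a cell and the two stubs of that colour at its positions. This gives k sets, and (F2) yields a partition of loss Λ*.

Conversely, suppose the loss is at most Λ*. Since M > Λ*, the partition is balanced in both subjects. A group holding positions of two different vertices in one subject would cost at least (Q−b+1)/b > Λ*. So each group contains core students of at most one edge.

Let $z_e\ge b-1$ be the number of groups containing students of edge e. These groups contain exactly $b(z_e-b+1)$ stubs on each side. Call e *active* if $z_e\ge b$. Counting stubs shows that at most P edges are active. Every inactive edge costs at least μ. The bound Λ* therefore forces the following:

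- exactly P edges are active, and each has $z_e=b$;
- the groups of the active edges contain all the stubs and have cost zero.

A group of cost zero meets at most one cell. So each of the b groups of an active edge contains one whole cell and the two stubs that complete its positions. By (F1), these stubs have the same kind.

Give an active edge colour 1 or 2 according to whether the stubs with its cell a = 1 are top or bottom. Give the inactive edges colour 3. Each stub at $u^1$ is used exactly once. So u sees each of the colours 1 and 2 once if it is in C(u), and never otherwise. Since deg(u) = |C(u)|, the same holds for colour 3.

In both cases the class size and the scores are polynomially bounded, so the problem is strongly NP-hard. ∎

### 5.3 Approximation

The hard instances have polynomially bounded integer gains. They therefore rule out a fully polynomial approximation scheme unless P = NP. For fixed accuracy, however, the problem is easy.

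**Theorem 3.** *For fixed p, n, d and ε > 0, a partition with at least 1−ε times the optimal total gain can be found in O(N log N) arithmetic operations.*

*Proof.* Shift each subject so that 0 is a median. This changes no gain. Put $\rho_i=\max_s|\theta_i^s|$ and $S=\sum_i\rho_i$. We may assume S > 0.

The concave function H(r) − r vanishes at 0 and n and is at least 1 at n/2. So in subject s,
$$U\ge\frac2n\int\min(\lambda(t),N-\lambda(t))\,dt=\frac2n\sum_i|\theta_i^s|.$$
For some subject the last sum is at least S/d. By Lemma 2, the optimal total gain is at least S/(nd).

Let η = ε/(5n²d²), and let $R_j=2^jS/k$ for 0 ≤ j ≤ ⌈2/η⌉. Summing a geometric series for each student gives
$$\sum_jR_j\,|\{i:\rho_i>R_j\}|\le2S.$$
Choose R among the $R_j$ so that the set $O=\{i:\rho_i>R\}$ of *outliers* satisfies R|O| ≤ ηS. Since R ≥ S/k, we also have |O| < k.

Clip all scores to [−R,R] and round them down to multiples of ηS/N. Only a constant number of student types remain, and hence a constant number of group compositions. Solve this instance exactly as an integer program with one variable per composition, using Lenstra's polynomial algorithm for fixed dimension [11]. Rounding changes any total gain by at most dηS. So the result is within 2dηS of optimal for the clipped scores.

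While some group has two outliers, swap one of them with a member of a group that has none. There are at most |O| swaps. A group's clipped gain lies in [0, 2Rnd], so the swaps lose at most 4ndR|O| ≤ 4ndηS.

The clipped gain is the part of Eq. 4 with |t| ≤ R. By Eq. 3, the integrand is at most (F(1)−1)λ(t) for t > R, and at most N − λ(t) for t < −R. A partition that separates the outliers attains both bounds. So our total shortfall is at most 5ndηS = εS/(nd), which is at most ε times the optimum. ∎

## 6. THREE SUBJECTS

**Theorem 4.** *Three subjects have a common optimum for all k and all scores if and only if the nonzero weights in γ are all equal and their number is even. For integer m, this holds exactly when 2m divides n.*

The positive direction rests on an exact rounding lemma.

**Lemma 4.** *Let n and q be even, and let $A_1,A_2,A_3$ be sets of kq students in a class of kn. Some set of n students contains exactly q members of each $A_s$.*

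*Proof.* Let the *type* $\tau_i\in\{0,1\}^3$ record which sets contain student i. The polytope
$$\Big\{z\in[0,1]^{kn}:\ \sum_i z_i\,(1,\tau_i)=(n,q,q,q)\Big\}$$
contains the constant vector 1/k. Let z be a vertex. If z is integral we are done, so suppose it is not.

The columns $(1,\tau_i)$ of the fractional coordinates are linearly independent, and their combination with coefficients $z_i$ is an integer vector. Extend their types to four affinely independent vertices of the cube.

Suppose two of the four are adjacent. Subtracting their columns reduces the determinant to that of three vertices of a square, so it is ±1. Cramer's rule then makes z integral, a contradiction.

So the four are pairwise non-adjacent, and they form one parity class D of the cube. Their columns have determinant ±2 and sum (4,2,2,2). Hence the only non-integer coefficients that give an integer combination are all congruent to 1/2 modulo 1. Thus z has exactly four fractional coordinates, each equal to 1/2, with one for each type in D.

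Write |τ| for the number of ones in τ. Choose e ∈ {0,1} so that |τ| + e is even exactly on D. The sum $\sum_iz_i(|\tau_i|+e)=3q+en$ is even, while the fractional coordinates contribute the odd number 3 + 2e. So some student with $z_i=1$ has a type τ ∉ D.

The three neighbours of τ lie in D, and their columns add up to (1,τ) + (2,1,1,1). Set z = 1 on the fractional students of these three types. Set z = 0 on the fourth fractional student and on student i. All four equations are preserved, and z is now integral. ∎

### 6.1 Proof of Theorem 4

**Sufficiency.** Suppose γ consists of q copies of a positive integer followed by zeros, with q even. The weights add up to n, so n is even as well. Apply Lemma 4 to the three top bands, remove the resulting group, and repeat. The partition obtained is balanced in all three subjects, so it is a common optimum by Lemma 2.

**Necessity.** By Theorem 1(b), we may assume that (p,n) is monotone. Take k = 2 and distinct scores. By Lemma 2, it suffices to assign students to bands so that no partition is balanced in all three subjects.

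Suppose first that some tier has odd width w ≤ n/2. For each pair of subjects, take w students who lie in the corresponding band in exactly those two subjects. This uses 3w ≤ 2n students and fills the band in every subject. A balanced group needs 3w memberships of these three bands. But 3w is odd, and each student supplies 0 or 2.

This settles every case with a tier of width 1. It also settles the case of two tiers with $w_1$ odd, since then $n=\gamma_1w_1\ge2w_1$.

It remains to consider at least three tiers, none of width 1. Each tier of positive weight then contains a weight that precedes the last nonzero one, so its weight is ⌊m⌋ or ⌈m⌉. There are therefore exactly three tiers, with weights a+1, a and 0.

The middle tier has width 2. Otherwise both 2a+2 and 2a would have the form ⌈m(r+2)⌉ − ⌈mr⌉, whereas all such numbers lie in {⌊2m⌋, ⌈2m⌉}.

Call the middle tier B. Call the outer tiers A and C, where A has the smaller width w. Then n ≥ 2w+2, and by the first obstruction we may assume that w is even. List each student's bands in the three subjects, and take:

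- two students of each of the types BBA, BCB and CBB;
- w+1 students of type AAC;
- w−1 students of each of the types ACA and CAA.

These are 3w+5 ≤ 2n students, and we give the rest type CCC. In every subject, band B has 4 members and band A has 2w, as required.

Balance in band B forces a group to take exactly one student of each of the first three types. The group then has an odd number of entries A. But balance in band A requires 3w such entries, which is even.

Finally, let m be an integer. The nonzero weights are all equal only if m divides n or n < m. In the first case there are n/m of them, and in the second there is one. So the condition becomes 2m | n. ∎

## 7. SUMMARY

We asked whether one set of study groups can serve several subjects under percentile learning. For two subjects, a single condition on p and n decides both existence and complexity. If the weights are non-increasing, the second subject costs nothing and a common optimum can be found in O(N log N) time. If they have even one ascent, a common optimum can fail to exist and maximizing the total gain is strongly NP-hard. The same complexity boundary holds for every fixed number of subjects beyond two, and an approximation scheme exists when the group size is also fixed. Three subjects always share an optimum exactly when the nonzero weights are equal and even in number.
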